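# The Cost of Depth in Logic-based Approximations of Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldi and Hosni solve satisfiability and inference for $k$-depth belief functions by inspecting about $N^{2^k-1}$ forests, and ask for better algorithms. First we show that, under the Strong Exponential Time Hypothesis, the exponent $2^k-1$ cannot be lowered for any $k\ge2$, and that satisfiability is NP-hard at depth one if uniformity is dropped. Both results hold for every notion of maximal forest that meets two conditions expressing its intended role; the literal definition turns out to be degenerate. The exponent bound also holds for refutation, which involves no maximality. Second we show that refutations of normalised constraints by a single tree with margin $\varepsilon$ can be detected with exponent $O(\varepsilon^{-2}\log(1+\varepsilon^22^k))$. Under Gap-ETH this is optimal up to a constant factor, for all large $k$ and small $\varepsilon$.

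## 1. Introduction and motivation

An agent who reasons by cases has to choose which cases to distinguish. In deduction these choices are independent: what she does under the hypothesis $\beta$ has no bearing on what she does under $\neg\beta$. For this reason, deduction with $k$ nested case distinctions takes time $N^{k+O(1)}$ on inputs of size $N$ [DFG13], although a proof may contain $2^k-1$ distinctions. Degrees of belief are different, because the cases share one unit of mass and a single constraint may involve them all.

An urn shows how much can depend on these choices.

**Example 1.** A ball is drawn from an urn whose balls are numbered $0,\dots,M$. Let $x_t$ say that its number is at least $t$. Given $t_1<t_2<t_3$, an agent of depth 2 can branch on $x_{t_2}$, then on $x_{t_1}$ in the negative case and on $x_{t_3}$ in the positive one. Her belief $B(\varphi)$ is the mass of the cases that yield $\varphi$.

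For the three chosen thresholds, every distribution of mass gives $B(x_t)+B(\neg x_t)=1$. For any other threshold, equal masses give $B(x_t)+B(\neg x_t)=3/4$. At depth $k$, the agent in effect selects $2^k-1$ instances of additivity which she must obey.

Depth-bounded belief functions were developed in [BH20, BDH20, BH22]. In the last of these, Baldi and Hosni show that satisfiability and inference under linear constraints take polynomial time at each fixed depth. Their algorithms run through some $N^{2^k-1}$ forests and keep the *maximal* ones. The forests must also be *uniform*, meaning that all their trees make the same distinctions. The authors ask whether a more selective search can do better.

The closest lower bounds we know of concern deduction. Chen, Saffidine and Schwering [CSS18] prove that a related logic of limited belief is PSPACE-complete when the depth is part of the input, and AW[P]-complete when it is a parameter. That logic is decidable with exponent $k+O(1)$, so its hardness leaves the whole range between $k$ and $2^k$ open.

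### 1.1. Plan of the paper and summary of contributions

Section 2 recalls the framework and deals with a difficulty in it. Maximal forests are presented in [BH22] as a second best, to be used when no forest decides everything. The literal definition does not serve this purpose, and it admits fast algorithms for degenerate reasons (Proposition 1). We therefore work with all *second-best criteria*, specified by two conditions. We also consider *refutation*, which needs no such criterion.

Section 3 shows that, for each $k\ge2$, an exponent below $2^k-1$ for any of these problems would give an exponential improvement on exhaustive search for circuit satisfiability (Theorem 1). This would refute the Strong Exponential Time Hypothesis (SETH). Theorem 2 shows that uniformity cannot be dropped unless P = NP.

Section 4 identifies a setting in which improvement is possible: refuting normalised constraints with margin $\varepsilon$ by a single tree. Theorem 3 gives exponent $O(\kappa)$, where
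$$\kappa=\varepsilon^{-2}\log_2(1+\varepsilon^22^k).$$
Theorem 4 gives a matching lower bound under Gap-ETH, for large $k$ and small $\varepsilon$. In that range the exponent is $o(2^k)$ exactly when $\varepsilon 2^{k/2}\to\infty$.

## 2. Bounded forests and maximal forests

Input sentences are built from variables with $\neg,\wedge,\vee$. We write $S(\Phi)$ for the set of subsentences of members of $\Phi$, $[s]$ for $\{1,\dots,s\}$, and $*$ for the empty information. Throughout, $k\geq 1$ and $K=2^k-1$.

The relation $\vdash_0$ is derivability by the following rules and their left–right mirror images.

- *Introduction:* $\varphi,\psi/\varphi\wedge\psi$; $\ \neg\varphi/\neg(\varphi\wedge\psi)$; $\ \varphi/\varphi\vee\psi$; $\ \neg\varphi,\neg\psi/\neg(\varphi\vee\psi)$; $\ \varphi/\neg\neg\varphi$; $\ \varphi,\neg\varphi/\bot$.
- *Elimination:* $\varphi\wedge\psi/\varphi$; $\ \neg(\varphi\wedge\psi),\varphi/\neg\psi$; $\ \varphi\vee\psi,\neg\varphi/\psi$; $\ \neg(\varphi\vee\psi)/\neg\varphi$; $\ \neg\neg\varphi/\varphi$; $\ \bot/\varphi$.

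It is decidable in polynomial time [DFG13]. By inspection, each rule preserves truth under a partial valuation evaluated by the strong Kleene tables. In particular, $\vdash_0$ is classically sound. We call $\alpha$ *consistent* if $\alpha\nvdash_0\bot$, and say that it *decides* $\psi$ if $\alpha\vdash_0\psi$ or $\alpha\vdash_0\neg\psi$.

An instance is a system of rational constraints
$$\sum_j d_{ij}P(\varphi_j)\le z_i\qquad(i=1,\dots,n).\tag{1}$$
Its *support* $\Phi$ is the set of the $\varphi_j$, and its size is $N=|S(\Phi)|+n$, as in [BH22]. Equal subsentences are stored once. Upper bounds omit a polynomial factor in the bit length of the coefficients, which is $O(\log N)$ in our hard instances. Multiplicative constants in running times may depend on $k$ and $\varepsilon$.

**Definition 1.** A *plan* is a binary tree of height $k$ whose inner nodes are labelled by members of $S(\Phi)$. The two edges below a label $\beta$ carry $\beta$ and $\neg\beta$. The plan is *complete* if it has $2^k$ branches.

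Applying a plan to a root $\gamma$ gives a *tree*, whose leaves are the conjunctions of $\gamma$ with the sentences along a branch. A *forest* has one tree for each root $\gamma\in\Phi$. It is *uniform* if all its trees use the same plan.

**Definition 2.** A *mass function* $m$ is a probability distribution on the consistent leaves. It determines
$$B_k(\varphi)=m\{\alpha:\alpha\vdash_0\varphi\},\qquad Pl_k(\varphi)=m\{\alpha:\alpha\nvdash_0\neg\varphi\}.$$
It is a *solution* if (1) holds when $P$ is read as $B_k$ in the terms with positive coefficient and as $Pl_k$ in those with negative coefficient.

Equivalently, $\sum_\alpha m(\alpha)g_i(\alpha)\le0$ for all $i$, where
$$g_i(\alpha)=\sum_{j:\,d_{ij}>0,\ \alpha\vdash_0\varphi_j}d_{ij}+\sum_{j:\,d_{ij}<0,\ \alpha\nvdash_0\neg\varphi_j}d_{ij}-z_i .$$
Note that further branching never decreases $g_i$.

The definitions in [BH22] also exclude *deep contradictions*, that is, consistent leaves with no classical model. The algorithms there do not test this condition, and we omit it. No forest in Section 3 has a deep contradiction.

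The first two problems below are those of [BH22, Theorems 4 and 5].

**$\mathrm{GENSAT}_k$ Problem.** Given (1), decide whether some maximal uniform forest has a solution.

**$B_k\mathrm{INF}$ Problem.** Given (1) and a sentence $\varphi$, compute $[\min B_k(\varphi),\max Pl_k(\varphi)]$, taken over all solutions on maximal uniform forests.

**$\mathrm{REF}_k$ Problem.** Given (1), decide whether some uniform forest has no solution.

The third extends depth-bounded deduction. For the single constraint $P(\gamma)\le1$, it asks whether $\gamma$ can be refuted at depth $k$.

We shall use the following standard *recursion on labels*. Suppose each branch has a score computable in polynomial time. To maximise the sum or the minimum of the scores over complete plans, try each top label and treat its two sides separately. This takes time $N^{k+O(1)}$.

It remains to say what "maximal" means. In [BH22, Definition 3], a tree is $\{\psi\}$-maximal if no tree of the same root and depth has more leaves deciding $\psi$. A forest then qualifies if, for each root and each $\psi\in S(\Phi)$, the truncation of that root's tree at some depth $j\le k$ is $\{\psi\}$-maximal.

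**Proposition 1.** *Take this definition literally.*

*(a) If $j=0$ is allowed, every forest is maximal, and $\mathrm{GENSAT}_k$ coincides with $\mathrm{GENSAT}_1$.*

*(b) If $j\ge1$ is required, $\mathrm{GENSAT}_k$ is solvable in time $N^{k+O(1)}$. Its answer is negative whenever a member of $\Phi$ has more than $2^k$ models over the variables of $\Phi$.*

*Proof.* (a) Each root has only one tree of depth 0. By the monotonicity of the $g_i$, a solution passes to the truncation at depth 1. Conversely, a forest of depth 1 can be extended by repeating its label, which gives its consistent leaves no new information.

(b) Branching on $\psi$ everywhere gives $2^j$ leaves deciding $\psi$. Hence a maximal forest is *closed*: every leaf decides all of $S(\Phi)$. Conversely, every complete closed forest is maximal.

A consistent leaf of a closed forest decides all variables, so it is interderivable with the description of a single valuation. The consistent leaves below $\gamma$ therefore correspond to the models of $\gamma$, which proves the last claim. It also follows that all closed forests give the same linear system. The recursion on labels finds a closed uniform forest if one exists. ∎

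Thus on the first reading additional depth has no effect. On the second, even $P(p_1\vee\dots\vee p_{k+1})\le1$ is rejected. To express the intended second best, let $\mathrm{dec}_F(\gamma,\psi)$ count the leaves below $\gamma$ in $F$ that decide $\psi$. The *total* of $F$ is the sum of these numbers over $\gamma\in\Phi$ and $\psi\in S(\Phi)$. We say that $F'$ *dominates* $F$ if $\mathrm{dec}_{F'}\ge\mathrm{dec}_F$ everywhere, with strict inequality somewhere.

**Definition 3.** A *second-best criterion* declares some of the uniform forests on each support maximal, in such a way that:

- (M1) every forest with the greatest total is maximal;
- (M2) no dominated forest is maximal.

The criteria "greatest total" and "undominated" both qualify, as does everything between them. For the former, and for $\mathrm{REF}_k$, exhaustive search takes time $N^{K+O(1)}$.

## 3. When exhaustive search is optimal

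We now give the balls of Example 1 one of $D$ colours. Take variables $q_1,\dots,q_D$ and $x_1,\dots,x_M$, with $M\ge2$, and put
$$\gamma_c=\Big(q_c\wedge\bigwedge_{c'\ne c}\neg q_{c'}\Big)\wedge\bigwedge_{t<M}(x_t\vee\neg x_{t+1}),$$
$$\Phi_{D,M}=\{\gamma_c,\ \gamma_c\wedge x_t,\ \gamma_c\wedge\neg x_t: c\in[D],\ t\in[M]\}.$$
This support has $O(D^2+DM)$ subsentences. The models of $\gamma_c$ are the valuations $(c,h)$, for $0\le h\le M$, in which $q_c$ is the only true colour variable and $x_t$ is true exactly when $t\le h$.

A root containing $\gamma_c$, and each leaf below it, has *colour* $c$. The four sentences $x_t$, $\neg x_t$, $\gamma_c\wedge x_t$ and $\gamma_c\wedge\neg x_t$ are the *$(c,t)$-sentences*.

**Lemma 1.** *Let $\alpha$ be a consistent leaf of colour $c$ in any forest on $\Phi_{D,M}$. For some $l\le r$, its models are the $(c,h)$ with $l\le h\le r$. The members of $S(\Phi_{D,M})$ which it fails to decide are exactly the $(c,t)$-sentences with $l<t\le r$.*

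*Proof.* From $\gamma_c$ we derive all its conjuncts and partial conjunctions. So $\gamma_c$ decides every sentence in the colour variables, and refutes every root of another colour. It therefore decides all of $S(\Phi_{D,M})$ except the $(c,t)$-sentences. Given $\gamma_c$, each of these and each of their negations is interderivable with a literal on $x_t$.

Hence $\alpha$ is interderivable with $\gamma_c$ together with some such literals. Let $l$ be the greatest index of a positive one, or $0$ if there is none. Let $r+1$ be the least index of a negative one, or $M+1$ if there is none. Elimination on the clauses $x_t\vee\neg x_{t+1}$ yields $x_t$ for $t\le l$ and $\neg x_t$ for $t>r$. Consistency gives $l\le r$, and the models are as claimed. The remaining $(c,t)$-sentences are undecided by soundness. ∎

We call the thresholds $l<t\le r$ *open* at $\alpha$, and in its tree. The consistent leaves of a tree partition the models of its root, so a threshold is open at no more than one of them. Thus, if the tree of a root $\gamma$ of colour $c$ has $L$ leaves,
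$$\mathrm{dec}_F(\gamma,\psi)=\begin{cases}L-1&\text{if $\psi$ is a $(c,t)$-sentence and $t$ is open in the tree,}\\ L&\text{otherwise.}\end{cases}\tag{2}$$

In a uniform forest, let $Q_c$ be the set of $t$ such that $(c,t-1)$ and $(c,t)$ follow different branches of the plan. Among the members of $S(\Phi_{D,M})$, only the $(c,t)$-sentences separate these two valuations. A plan has at most $K$ labels, so
$$\Big|\bigcup_cQ_c\Big|\le K.\tag{3}$$
Call the forest *sharp for $Q$* if $|Q|=K$ and $Q_c=Q$ for every $c$. Binary search on the $x_t$ with $t\in Q$ gives a sharp forest for each $K$-element set $Q\subseteq[M]$.

The next lemma shows that all second-best criteria agree on this support.

**Lemma 2.** *Let $M\ge K$. Under any second-best criterion, the maximal uniform forests on $\Phi_{D,M}$ are exactly the sharp ones.*

*Proof.* A threshold $t$ is open in a tree of colour $c$ exactly when $t\notin Q_c$ and both $(c,t-1)$ and $(c,t)$ satisfy the root. There are $1+(t-1)+(M-t)=M$ such roots.

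In a sharp forest the tree of $\gamma_c$ has $K+1=2^k$ consistent leaves, so the plan is complete. By (2), every sharp forest has the same total, namely
$$2^k\,|\Phi_{D,M}|\,|S(\Phi_{D,M})|-4DM(M-K).$$

Suppose $F$ is not sharp. By (3), some $K$-element set $Q$ contains all its $Q_c$, and at least one inclusion is proper. By (2), a forest sharp for $Q$ dominates $F$, with strict inequality at $(\gamma_c,x_t)$ for $t\in Q\setminus Q_c$. So $F$ is not maximal, by (M2). The sharp forests have the greatest total, and are maximal by (M1). ∎

Constraints can detect open thresholds through the expressions
$$G_{c,t}=P(\gamma_c)-P(\gamma_c\wedge x_t)-P(\gamma_c\wedge\neg x_t).$$
These will occur only on the greater side of an inequality, so their last two terms are read as beliefs. By Lemma 1, $B_k(\gamma_c)=Pl_k(\gamma_c)$ is the mass $\lambda_c$ of colour $c$. Hence $G_{c,t}$ is read as *the mass of the leaves of colour $c$ at which $t$ is open*.

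We combine this with the familiar simulation of Boolean propagation by linear inequalities (cf. [DLR79]). Let $f$ be a monotone circuit with binary gates and output node $o$, and let $Z_1,\dots,Z_M$ be sets of its input nodes. For $Q\subseteq[M]$, let $f(Q)$ be the output when exactly the inputs in $\bigcup_{t\in Q}Z_t$ have value 1.

Take as colours the nodes of $f$ and two further colours, $\mathsf{yes}$ and $\mathsf{no}$. The system $I(f)$, whose support is $\Phi_{D,M}$, consists of
$$\begin{aligned}
\sum_{c\in Z_t}P(\gamma_c)&\le2^k\sum_cG_{c,t}&&\text{for each }t\in[M],\\
P(\gamma_c)&\le P(\gamma_{c'})+P(\gamma_{c''})&&\text{for each gate }c=c'\wedge c'',\\
P(\gamma_c)&\le P(\gamma_{c'}),\quad P(\gamma_c)\le P(\gamma_{c''})&&\text{for each gate }c=c'\vee c'',\\
P(\gamma_{\mathsf{yes}})&\le D^2P(\gamma_o).
\end{aligned}$$
Any probability concentrated on the colour $\mathsf{no}$ satisfies $I(f)$, and any mass function concentrated there is a solution.

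**Lemma 3.** *Consider a uniform forest and a set $Q\subseteq[M]$.*

*(a) If the forest is sharp for $Q$ and $f(Q)=1$, every solution of $I(f)$ has $\lambda_{\mathsf{yes}}=0$.*

*(b) If $\bigcup_cQ_c\subseteq Q$ and $f(Q)=0$, some solution has $\lambda_{\mathsf{yes}}\ge1-1/D$.*

*Proof.* (a) No $t\in Q$ is open anywhere, so the first constraint gives $\lambda_c=0$ for each input of value 1. By induction, the gate constraints give $\lambda_c=0$ for each node of value 1. In particular $\lambda_o=0$, and so $\lambda_{\mathsf{yes}}=0$.

(b) Give mass $D^{-2}$ to each node of value 0, and all the remaining mass to $\mathsf{yes}$. Spread $\lambda_c$ evenly over the consistent leaves of the tree rooted in $\gamma_c$.

For $t\in Q$, the left side of the first constraint is 0. Each $t\notin Q$ is open in all these trees, so $G_{c,t}\ge2^{-k}\lambda_c$ and the right side is at least 1. The gate constraints hold because a conjunction of value 0 has an argument of value 0, and a disjunction of value 0 has two. Finally, $D^2\lambda_o=1$. ∎

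We can now prove the first main result. SETH [IP01] asserts that for each $\delta>0$ there is an $r$ such that $r$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. The division of the variables into blocks below follows Pătraşcu and Williams [PW10].

**Theorem 1.** *Let $k\ge2$ and $e\ge2$. Suppose that one of the following can be done in time $O(N^e)$:*

1. *solving $\mathrm{GENSAT}_k$, under some second-best criterion;*
2. *approximating the upper end of the $B_k\mathrm{INF}$ interval within a fixed error below $1/2$, under some second-best criterion and for classically satisfiable constraints;*
3. *solving $\mathrm{REF}_k$.*

*Then the satisfiability of a Boolean circuit $C$ with $\nu$ inputs can be decided in time $2^{e\nu/(2^k-1)}|C|^{O(1)}$. In particular, SETH implies $e\ge2^k-1$.*

*Proof.* By adding a bounded number of unused inputs, assume that $\nu$ is large and divisible by $K$. Divide the inputs into $K$ equal blocks. Identify the thresholds with the assignments to single blocks, so that $M=K2^{\nu/K}$. Let $Z_t$ be the set of literals which $t$ makes true.

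De Morgan's laws give monotone circuits $C^+$ and $C^-$ of linear size, whose inputs are the $2\nu$ literals and which compute $C$ and $\neg C$. Put
$$f=C^-\vee\bigvee_v(v\wedge\bar v),\qquad f'=C^+\wedge\bigwedge_v(v\vee\bar v).$$

Let $|Q|=K$. If $Q$ has one member from each block, it describes an assignment $A$, and $f'(Q)=C(A)=1-f(Q)$. Otherwise some block contributes two members and some block none, so $f(Q)=1$ and $f'(Q)=0$. Hence $C$ is satisfiable iff $f(Q)=0$ for some $K$-element set $Q$, iff $f'(Q)=1$ for some such $Q$.

For task 1, add $P(\gamma_{\mathsf{yes}})\ge1/2$ to $I(f)$. By Lemmas 2 and 3, some maximal forest has a solution iff $C$ is satisfiable.

For task 2, use $I(f)$ and the query $\gamma_{\mathsf{yes}}$. The upper end is at least $1-1/D$ if $C$ is satisfiable, and is 0 otherwise. Since $D$ is large, the approximation separates these cases.

For task 3, add $P(\gamma_{\mathsf{yes}})\ge1/2$ to $I(f')$. If $C$ is satisfiable, some sharp forest has no solution, by Lemma 3(a). If not, every uniform forest has one, by (3) and Lemma 3(b).

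In each case $N\le M|C|^{O(1)}$. The instance can be written in time $M^2|C|^{O(1)}$, even without sharing subsentences. The bound follows. ∎

For one criterion there is a converse, which requires no hypothesis.

**Corollary 1.** *Let $e_k$ be the infimum of the exponents achievable for $\mathrm{GENSAT}_k$ under the greatest-total criterion. Let $\sigma$ be the infimum of the $a$ for which circuit satisfiability is solvable in time $2^{a\nu}|C|^{O(1)}$. Then $e_k/2^k\to\sigma$ as $k\to\infty$.*

*Proof.* Theorem 1 gives $\max\{2,e_k\}\ge\sigma K$.

For the other direction, fix $a>\sigma$. Branching a leaf increases the total, so plans of greatest total are complete. That total is found by the recursion on labels. A complete plan is described by $K\lceil\log_2N\rceil$ bits. Since linear programming is in P, a circuit of polynomial size can check that the plan attains the greatest total and has a solution. Testing this circuit gives $e_k\le aK+k+O_a(1)$. ∎

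**Remark 1.** Every member of $\Phi_{D,M}$ is false outside the valuations $(c,h)$. Exact probabilistic reasoning on our instances is therefore a single linear program with $D(M+1)+1$ unknowns. Under SETH and for large $k$, the approximation is much harder on these instances than the problem it approximates.

Uniformity was introduced in [BH22] to keep the number of forests polynomial. We now show that tractability itself depends on it.

**Theorem 2.** *Allow non-uniform forests, and take any criterion satisfying (M1) and (M2) among all forests. Then $\mathrm{GENSAT}_k$ is NP-hard for every $k\ge1$.*

*Proof.* Given a 3-CNF with $D$ variables, take its variables as colours and let $M=2^k$.

The root $\gamma_c$ has $2^k+1$ models, so some threshold is open in its tree. Binary search can make any prescribed threshold the only open one. Every other root has at most $2^k$ models, and so has a complete tree with no open threshold.

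Call a forest *tight* if its trees are complete, exactly one threshold $t_c$ is open in the tree of each $\gamma_c$, and none is open elsewhere. By (2), all tight forests have the same total, and every other forest is dominated by a tight one. So the maximal forests are the tight ones.

Impose $G_{c,t}\ge0$ for all $c$ and $t$, which only serves to fix the support. For each clause $H$, impose
$$\sum_{c\in H}G_{c,1}+\sum_{\neg c\in H}G_{c,2}\ge1/D.$$
Given a satisfying assignment, choose $t_c=1$ for true variables and $t_c=2$ for false ones. Putting mass $1/D$ on the leaf where each $t_c$ is open gives a solution.

Conversely, in a tight forest $G_{c,t}>0$ implies $t=t_c$. If such a forest has a solution, making $c$ true exactly when $t_c=1$ satisfies every clause. ∎

## 4. When a margin makes depth cheaper

An agent may care only about substantial violations of her constraints. We examine this for refutations by a single tree, whose root $\gamma$ is her background information. The subsentences of $\gamma$ are available as labels and count towards $N$. Fix a rational $0<\varepsilon\le1$.

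**$\mathrm{REF}_{k,\varepsilon}$ Problem.**

**INPUT:** A root $\gamma$, possibly $*$, and constraints (1) with $\sum_j|d_{ij}|\le1$ and $|z_i|\le1$.

**PROBLEM:** Accept if some tree rooted in $\gamma$ has no solution even after every $z_i$ is raised by $\varepsilon$. Reject if every such tree has a solution of the original constraints. Otherwise either answer is allowed.

By the minimax theorem, a tree has no solution after the bounds are raised by $\tau\ge0$ iff there is a probability distribution $y$ on the constraints with
$$\sum_iy_ig_i(\alpha)>\tau\quad\text{for every consistent leaf }\alpha.\tag{4}$$
One may read $y$ as the stakes of a Dutch book which the agent can recognise at depth $k$.

Put $h(u)=u\log_2(1+2^k/u)$, so that $\kappa=h(\varepsilon^{-2})$. The function $h$ is increasing and concave. It satisfies $h(0^+)=0$, $h(1)>k$, $h(2^k)=2^k$ and $h\le2^k/\ln2$.

Our algorithm searches through sparse stakes, in the manner of [LMM03]. It uses the following result of Reis and Rothvoss [RR22, Corollary 5 with $p=\infty$]. There is a constant $A\ge1$ such that, for $1\le s\le L$, every point in the convex hull of a set $X\subseteq[-1,1]^L$ lies within $A\sqrt{\log_2(2L/s)/s}$, in the maximum norm, of an average of $s$ members of $X$. Repetitions are allowed.

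**Theorem 3.** *$\mathrm{REF}_{k,\varepsilon}$ is solvable in time $N^{O(\kappa)}$, where the constant in the exponent is absolute.*

*Proof.* Let $s=\lceil4A^2\kappa\rceil$. If $s>2^k$, search through all plans.

Otherwise $\kappa<2^k$, so $\varepsilon^22^k>1$ and $s\ge4\varepsilon^{-2}$. Hence $2^{k+1}/s\le1+\varepsilon^22^k$, and
$$2A\sqrt{\log_2(2^{k+1}/s)/s}\le\varepsilon.\tag{5}$$
For each of the at most $n^s$ averages $g$ of $s$ functions $g_i$, use the recursion on labels to look for a complete tree with $g>0$ at every consistent leaf. Accept if one is found. Since $k<\kappa$, the running time is as claimed.

A tree found in this way has no solution. Conversely, suppose some tree satisfies (4) with $\tau=\varepsilon$. By monotonicity we may assume that it is complete. The vectors $(g_i(\alpha))_\alpha$, padded with zeros, lie in $[-2,2]^{2^k}$. By the cited result and (5), an average of $s$ of them is positive at every consistent leaf. ∎

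For the lower bound we use Gap-ETH [Din16, MR17], in the bounded-occurrence form obtained by the standard reduction of [PY91].

**Gap-ETH.** There are $\delta,\eta\in(0,1)$ and $\Delta$ with the following property. Consider 3-CNFs with $\mu$ clauses in which each variable occurs at most $\Delta$ times. No algorithm running in time $O(2^{\delta\mu})$ distinguishes the satisfiable ones from those in which every assignment falsifies at least $\eta\mu$ clauses.

Our reduction compares assignments to groups of clauses with assignments to groups of variables, as in [AIM14]. Diakonikolas, Kane and Manurangsi [DKM20] earlier derived an exponent $\Omega(\varepsilon^{-2})$ from Gap-ETH for properly learning halfspaces with margin $\varepsilon$, also using random signs. Two difficulties are specific to our setting: only $2^k$ leaves are available as tests, and the tree may branch on any subsentence we introduce.

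The first is handled by the following variant of known facts about random sign polytopes [LPRT05]. We write $\zeta(E)=\sum_{i\in E}\zeta_i$.

**Lemma 4.** *There is a constant $C_0$ such that the following holds for $b\ge1$, even $\ell\geq 2$ and $s=b\ell$. There is a family $\mathcal E$ of at most $C_0\ell2^b$ subsets of $[s]$, each of size at most $s/2$ and together covering $[s]$, such that*
$$\max_{E\in\mathcal E}\zeta(E)\ge\frac{\|\zeta\|_1}{128\sqrt\ell}\qquad\text{whenever }\zeta\in\mathbb R^s\text{ and }\zeta([s])=0.$$

*Proof.* Let $u\in\mathbb R^\ell$, and let $\pi$ be uniform in $\{\pm1\}^\ell$. Then $\langle\pi,u\rangle$ has second moment $\|u\|_2^2$ and fourth moment at most $3\|u\|_2^4$. By the Paley–Zygmund inequality and symmetry, $\langle\pi,u\rangle\ge\|u\|_2/2$ with probability at least $3/32$.

Halfspaces in $\mathbb R^\ell$ have VC dimension $\ell+1$. By the uniform convergence theorem [VC71], there is a multiset $\Pi$ of $O(\ell)$ sign vectors in which every halfspace has frequency within $1/32$ of its probability. Hence, for every $u$, the average of $|\langle\pi,u\rangle|$ over $\Pi$ is at least $\|u\|_2/32\ge\|u\|_1/(32\sqrt\ell)$.

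Consider the vectors $\tau=(\pm\pi,\dots,\pm\pi)\in\{\pm1\}^s$, with $\pi\in\Pi$ and $b$ arbitrary signs. Divide $\zeta$ into $b$ pieces of length $\ell$ and add the preceding bounds. Some $\pi$ and some choice of signs give $\langle\tau,\zeta\rangle\ge\|\zeta\|_1/(32\sqrt\ell)$. Since $\zeta([s])=0$, the set $E_\tau=\{i:\tau_i=1\}$ has $\zeta(E_\tau)=\langle\tau,\zeta\rangle/2$.

Let $\mathcal E$ consist of the intersections of all the $E_\tau$ with the two halves of $[s]$. This loses at most another factor of 2. The family covers $[s]$ because $E_\tau\cup E_{-\tau}=[s]$. ∎

**Theorem 4.** *Assume Gap-ETH. There are $c,\varepsilon_0>0$ and $k_0$ such that, for all $k\ge k_0$ and $\varepsilon\le\varepsilon_0$, the problem $\mathrm{REF}_{k,\varepsilon}$ cannot be solved in time $O(N^{c\kappa})$, even with root $*$.*

*Proof.* **Parameters.** Put $\theta=\eta/20$ and $C_1=2(C_0+1)$. Let $\ell$ be the greatest even integer with
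$$512\,\varepsilon\sqrt\ell\le\theta\qquad\text{and}\qquad2C_1\ell\le2^k.$$
Let $b=\lfloor\log_2(2^k/(C_1\ell))\rfloor\ge1$ and $s=b\ell$. Then $k/s\le(2+\log_2(C_1\ell))/\ell$. We choose $k_0$ and $\varepsilon_0$ so that $\ell$ is large enough to give $k/s\le\theta$ and $s\ge7/\delta$. Note that $4\varepsilon\le\theta$.

We have $h(\ell)\le\ell\log_2(1+C_12^{b+1})=O(s)$. Also $\ell=\Omega(\min\{\varepsilon^{-2},2^k\})$, so the properties of $h$ give $h(\ell)=\Omega(\kappa)$. Thus $s=\Omega(\kappa)$, with a constant independent of $k$ and $\varepsilon$. It suffices to exclude time $O(N^{\delta s/7})$. From now on $k$ and $\varepsilon$ are fixed, and so is the family $\mathcal E$ of Lemma 4.

**Construction.** Take a formula as in Gap-ETH, with $\mu$ large. Divide its clauses into groups $R_1,\dots,R_s$ whose sizes differ by at most one.

Classify the variables by their numbers of occurrences in each $R_i$. There are at most $(\Delta+1)^s$ classes. Distribute each class as evenly as possible among groups $V_1,\dots,V_s$. Then $|V_j|\le3\mu/s+O(1)$, and the number of occurrences in $R_i$ of variables from $V_j$ is at most
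$$3\mu/s^2+O(1)\le4\mu/s^2.\tag{6}$$

A *row* $\rho$ consists of an index $i(\rho)$ and an assignment to the variables of $R_{i(\rho)}$ that satisfies all its clauses. We may assume that every index has a row, since otherwise the formula is unsatisfiable. For an assignment $a$ to some $V_j$, write $\rho\sim a$ if the two agree on their common variables.

An *address* $w$ is an assignment to new variables $q_1,\dots,q_{k-1}$, and $\omega_w$ is the conjunction of literals describing it. Give each address a pair $(E_w,j_w)\in(\mathcal E\cup\{\emptyset\})\times[s]$, in such a way that every $E\in\mathcal E$ and every pair $(\emptyset,j)$ occurs. This is possible because $|\mathcal E|+s\le(C_0+1)\ell2^b\le2^{k-1}$.

Take a variable $r_\rho$ for each row, and a *choice variable* $p_{w,a}$ for each address $w$ and assignment $a$ to $V_{j_w}$. Define
$$\xi_{\rho,w}=r_\rho\vee p_{w,a_1}\vee\neg p_{w,a_1}\vee p_{w,a_2}\vee\neg p_{w,a_2}\vee\cdots,$$
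where $a_1,a_2,\dots$ are the assignments $a$ to $V_{j_w}$ with $\rho\sim a$. This disjunction is *bracketed to the left*, so each of its partial disjunctions contains $r_\rho$. Put
$$\varphi_\rho=\bigvee_{w:\ i(\rho)\notin E_w}(\omega_w\wedge\xi_{\rho,w}),\qquad\psi_i=\bigvee_{w:\ i\in E_w}\omega_w.$$
The root is $*$, and each row $\rho$ contributes the constraint
$$\frac12P(\varphi_\rho)+\frac1{2s}\sum_{i=1}^sP(\psi_i)\le\frac12-2\varepsilon.$$
There are $O(2^{3\mu/s})$ rows and choice variables. So $N=O(2^{6\mu/s})$, and the construction takes time $2^{6\mu/s}\mu^{O(1)}$.

**A satisfying assignment gives a refutation with margin.** Branch on $q_1,\dots,q_{k-1}$. At address $w$, branch on $p_{w,a}$, where $a$ is the restriction of the satisfying assignment to $V_{j_w}$. Let $y$ be uniform on the $s$ rows obtained by restricting the same assignment.

Both leaves at $w$ derive $\varphi_\rho$ for those of these rows with $i(\rho)\notin E_w$. They also derive $\psi_i$ for $i\in E_w$. Hence $\sum_\rho y_\rho g_\rho\ge2\varepsilon$ at every leaf, and by (4) the instance must be accepted.

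**Any refutation gives a nearly satisfying assignment.** Suppose some tree has no solution, and take $y$ as in (4) with $\tau=0$.

Let $v_w$ be the valuation with address $w$ in which all the $r_\rho$ are true and all choice variables are false. Let $\alpha_w$ be the leaf it satisfies. Looking at the labels on the branch of $\alpha_w$, define:

- $X_w$, the set of rows $\rho$ such that $r_\rho$ occurs in a label;
- $Y_w$, the set of $a$ such that $p_{w,a}$ or $\neg p_{w,a}$ is itself a label.

No subsentence contains two different variables $r_\rho$, so $|X_w|\le k$.

Obtain a partial valuation from $v_w$ by leaving $r_\rho$ undefined for $\rho\notin X_w$, and $p_{w,a}$ undefined for $a\notin Y_w$. Every label on the branch keeps its value under the Kleene tables. This is clear for choice literals and for sentences in the address variables. Any other label is built from address sentences and initial parts of disjunctions $\xi_{\rho,w'}$ with $\rho\in X_w$, and those parts remain true.

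So $\alpha_w$ is true in this partial valuation, and so is everything it derives. It can therefore derive $\psi_i$ only if $i\in E_w$. It can derive $\varphi_\rho$ only if $i(\rho)\notin E_w$ and $\xi_{\rho,w}$ is true. Now (4) gives
$$y\big\{\rho:\ i(\rho)\notin E_w,\ \text{and either }\rho\in X_w\text{ or }\rho\sim a\text{ for some }a\in Y_w\big\}+\frac{|E_w|}s>1-4\varepsilon.\tag{7}$$

*Step 1: the stakes are spread evenly.* Let $\zeta_i=y\{\rho:i(\rho)=i\}-1/s$. By (7), $\zeta(E_w)<4\varepsilon$ for every $w$. Lemma 4 gives $\|\zeta\|_1\le512\,\varepsilon\sqrt\ell\le\theta$. In particular,
$$y(X_w)\le k/s+\theta\le2\theta.$$

*Step 2: each $Y_w$ has exactly one element.* If $Y_w$ were empty, (7) would give $2\theta+1/2>1-\theta$, which is false.

Let $\alpha$ range over the distinct leaves among the $\alpha_w$, and let $n_\alpha$ count the nodes on its branch labelled by choice literals. Record the answers at the other nodes as a binary word, of length at most $k-n_\alpha$. All the $v_w$ agree on choice literals, so two of these branches can part only at a recorded node. The words are therefore prefix-free, and Kraft's inequality gives $\sum_\alpha2^{n_\alpha}\le2^k$.

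Different addresses have different choice variables. Hence
$$\sum_w|Y_w|\le\sum_\alpha n_\alpha\le\sum_\alpha2^{n_\alpha-1}\le2^{k-1}.$$
There are $2^{k-1}$ addresses, so every $Y_w$ is a singleton.

*Step 3: decoding.* For each $j$, take an address carrying $(\emptyset,j)$, and let $a^j$ be the member of its set $Y_w$. Together, $a^1,\dots,a^s$ assign all variables of the formula. By (7) and Step 1, $y\{\rho:\rho\not\sim a^j\}\le3\theta$ for each $j$.

Choose a row $\rho_i$ of index $i$ that disagrees with as few of the $a^j$ as possible, say with $t_i\le s$ of them. Summing the last bound over $j$ gives $\sum_i(1/s+\zeta_i)t_i\le3\theta s$. Since $\|\zeta\|_1\le\theta$, it follows that $\sum_it_i\le4\theta s^2$.

A clause of $R_i$ falsified by the decoded assignment contains a variable on which that assignment differs from $\rho_i$. By (6), the number of falsified clauses is at most
$$\frac{4\mu}{s^2}\sum_it_i\le16\theta\mu<\eta\mu.$$

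Consequently, if every assignment falsifies at least $\eta\mu$ clauses, every tree has a solution and the instance must be rejected. An algorithm running in time $O(N^{\delta s/7})$ would thus distinguish the two cases of Gap-ETH in time $2^{6\delta\mu/7}\mu^{O(1)}$, a contradiction. ∎

## 5. Conclusions

An additional level of hypothetical reasoning adds about one to the exponent of deduction. For probabilistic refutation, and for satisfiability under the greatest-total criterion, SETH implies that it asymptotically doubles the exponent. For single-tree refutations, a fixed margin restores linear growth in $k$. Under Gap-ETH, a margin of order $2^{-k/2}$ already costs a constant fraction of the exponent of exhaustive search.

The bounds for $\mathrm{GENSAT}_k$ and $B_k\mathrm{INF}$ depend on (M1). An agent who keeps just one of several equally informative forests avoids them, but Lemmas 2 and 3 show that her verdict may then depend on how she breaks the tie. We leave open whether a fixed tolerance in the constraints also lowers the exponent of these two problems.
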